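# One Ranking of Independent Information Sources for Every Value of Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the information access problem of Etzioni, Hanks, Jiang, Karp, Madani and Waarts, a user queries $n$ independent sources with known prices, execution times and success probabilities, and any number of queries may overlap. The best order of querying depends on how the user values time. We ask whether one order can serve all users.*

*For a single item of information and any $\varepsilon\in(0,1]$, we construct a ranking such that every schedule can be replaced by one that starts its queries in rank order. The replacement costs $O(\varepsilon^{-1}\log(2/\varepsilon))$ times as many dollars in expectation. For every $t$, it is at most twice as likely to lack the answer at time $(1+\varepsilon)t$ as the original is at time $t$. We show that the best worst-case dollar factor is $\Theta(\min\{n,\varepsilon^{-1}\log(2/\varepsilon)\})$. In particular, one ranking admits a constant-factor approximation for every exchange rate between time and money. If users also seek different numbers of items, up to $M$, and source $i$ supplies each item independently with probability $p_i\le 1/2$, then the best approximation factor is $\Theta(\log\log M)$.*

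## 1. Introduction

A directory of paid information sources shows all its visitors the same list, although they want different things from it. A patient visitor tries cheap sources one at a time. A hurried visitor pays for fast ones. A visitor with a deadline may start a slow source at once and hold the fast ones in reserve. Etzioni et al. [3] showed how to find a good schedule once the trade-off between time and money is fixed. This paper asks whether the *order* of the queries can be fixed first, so that each user chooses only how quickly to move down the list.

We use the model of [3]. Source $i$ has *dollar cost* $d_i>0$, *execution time* $t_i>0$ and *success probability* $p_i\in(0,1]$. We write $q_i=1-p_i$. Sources succeed independently. A *schedule* $S$ gives each source a start time $s_i\in[0,\infty]$, where $\infty$ means never. Source $i$ is queried at time $s_i$ unless an answer has arrived by then, and it *completes* at time $s_i+t_i$. The probability that no answer has arrived by time $t$, and the expected dollar cost, are
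$$Q_S(t)=\prod_{i:\ s_i+t_i\le t}q_i,\qquad D(S)=\sum_{i:\ s_i<\infty}d_i\,Q_S(s_i).$$

A *ranking* is a linear order on the sources. A schedule *follows* the ranking if its start times are nondecreasing along that order. It may start many sources together, but it may not skip any.

A ranking is *$(\varepsilon,\delta,\rho)$-universal* if for every schedule $S$ there is a schedule $S'$ that follows the ranking and satisfies
$$Q_{S'}((1+\varepsilon)t)\le(1+\delta)\,Q_S(t)\ \text{ for all }t\ge0,\qquad D(S')\le\rho\,D(S).$$
This definition covers every way of charging for delay. If $T$ and $T'$ are the times at which $S$ and $S'$ obtain an answer, then $\mathbf E f(T'/(1+\varepsilon))\le(1+\delta)\,\mathbf E f(T)$ for every nonnegative nondecreasing $f$ on $[0,\infty]$. A penalty for missing a deadline is one such $f$.

In the *cost model* of [3], every source has a finite start time, and execution ends when an answer arrives or all sources have completed. The *overall cost* is the dollars spent plus $\lambda$ times the elapsed time. We call $\lambda>0$ the user's *exchange rate*. The *ratio* of a ranking for a user is the least expected overall cost of a schedule that follows it, divided by the least expected overall cost of any schedule.

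### 1.1 Our Results

The main result (Theorem 2.1) is that for all $\varepsilon,\delta\in(0,1]$, every instance has an $(\varepsilon,\delta,\rho)$-universal ranking with
$$\rho=O\big(\varepsilon^{-1}(\log(2/\varepsilon)+\delta^{-1})\big).$$
The bound does not depend on the number of sources or on the ranges of their parameters. For fixed $\delta$, the smaller of this bound and the easy bound $n$ is optimal up to a constant (Theorem 3.1). In particular, the logarithm is necessary, and the factor is $\Theta(n)$ when no slowdown is allowed.

It follows that one ranking has constant ratio in the cost model for all exchange rates at once. We have not optimized the constant, which is large. Such a ranking cannot be obtained by scoring each source from its own three parameters, since every rule of that kind has worst-case ratio $\Omega(\sqrt n)$.

We then turn to the extension of the cost model to many items, with all $p_i\le1/2$. The approximation ratio in [3] is independent of the number of items. For rankings this independence fails: serving all exchange rates and all numbers of items up to $M$ costs a factor $\Theta(\log\log M)$. Figure 1 collects the bounds. All of them concern the minimization of cost; we make no claim about the reward-minus-cost objectives of [3].

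| What one ranking must serve | Best worst-case factor |
|---|---|
| One item, all schedules, slowdown $1+\varepsilon$ with $0<\varepsilon\le1$, $\delta=1$ | $\Theta(\min\{n,\varepsilon^{-1}\log(2/\varepsilon)\})$ |
| One item, all schedules, no slowdown, $\delta=1$ | $\Theta(n)$ |
| One item, cost model, all $\lambda$ | $\Theta(1)$ |
| Up to $M$ items, $p_i\le1/2$, cost model, all $\lambda$ | $\Theta(\log\log M)$ |

Figure 1: The first two rows measure dollars, and the last two measure overall cost.

Two ideas drive the main proof. First, if many sources of good value stand ahead of a wanted source, the construction ensures that most of them are much faster. The user can wait for those to fail, which makes the rest of the list cheap in expectation. Second, sources of poor value can be postponed. Their combined effect at a single moment can be arbitrarily large, but it is small on average over time, so brief pauses make up for it.

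### 1.2 Related Work

When time is free, it is optimal to query sequentially in increasing order of $d_i/p_i$ [9]. When all execution times are equal, the cost model becomes batch testing with a setup cost, which has a constant-factor approximation [1] and an approximation scheme [8]. Harris, Nagarajan and Tan [4] treat subadditive batch costs. These results, like those of [3], concern one objective at a time.

The closest result we know is that of Tan, Xu and Nagarajan [10], who convert a given testing order into batches with an additive loss of $1/\sqrt2$ in the approximation ratio. In our terms, the order by $d_i/p_i$ serves every exchange rate when execution times are equal. Proposition 3.3 shows that this fails for unequal times.

Orders that are good for every budget are familiar from incremental approximation [6] and universal sequencing [2], and the first step of our construction is their doubling argument. The way we interleave lists goes back to Levin [5]. The double counting in Lemma 2.4 is the one behind Little's law [7].

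## 2. A Single Item of Information

**Theorem 2.1** *For all $\varepsilon,\delta\in(0,1]$, every instance has an $(\varepsilon,\delta,\rho)$-universal ranking with $\rho=O(\varepsilon^{-1}(\log(2/\varepsilon)+\delta^{-1}))$.*

We prove the theorem with slowdown $(1+\varepsilon)^3$. Replacing $\varepsilon$ by $\varepsilon/4$ gives the statement.

### 2.1 Weights, Classes and Requests

The *weight* of source $i$ is $w_i=-\ln q_i\in(0,\infty]$. For a set $Y$ of sources, $d(Y)$ and $w(Y)$ denote its total dollar cost and weight. All of $Y$ fails with probability $e^{-w(Y)}$. The symbol $\log$ denotes the logarithm to base 2.

Round every execution time up to a power of $1+\varepsilon$. A schedule for the original instance can be run on the rounded one by multiplying its start times by $1+\varepsilon$. Whatever was complete by time $t$ is then complete by $(1+\varepsilon)t$, and the expected dollar cost does not rise. Conversely, restoring the true execution times can only decrease $Q$ and $D$. So at the price of one factor $1+\varepsilon$ in time, we may assume that execution times are powers of $1+\varepsilon$. The sources with a given execution time form a *class*.

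We describe schedules by *requests*. A request names a prefix of the ranking and a time, and each source starts at the earliest request that contains it. The resulting schedule $S'$ follows the ranking. A request for $P$ at time $x$ contributes at most $d(P)Q_{S'}(x)$ to $D(S')$.

### 2.2 The Dovetailed Ranking

Set
$$\gamma=\frac{32}{\varepsilon\delta},\qquad K=\max\Big\{2\gamma+8,\ \ 4+\frac8\varepsilon\ln\frac2\varepsilon\Big\}.$$
The ranking is built in three steps. The index $k$ ranges over the integers and stands for a budget of $2^k$ dollars.

**The Standard Sets.** List the members of class $b$ that have $d_i\le2^k$ in nonincreasing order of $w_i/d_i$. Let $C(b,k)$ be the shortest initial segment costing at least $2^k$, or the whole list if there is none. Then $d(C(b,k))<2^{k+1}$. By the usual knapsack exchange argument, $C(b,k)$ weighs at least as much as any subset of the class that costs at most $2^k$. Let $U(b,k)=\bigcup_{k'\le k}C(b,k')$, so that
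$$d(U(b,k))<4\cdot2^k.\tag{1}$$

**The Chunks.** Let $E_k$ consist of the sources in $\bigcup_bU(b,k)$ that satisfy
$$d_i\le\gamma\,2^k w_i.\tag{2}$$
List $E_k$ in nondecreasing order of execution time, and cut the list into *chunks* $E_{k,1},E_{k,2},\dots$. Each chunk is the shortest initial segment of the remaining list that costs at least $K2^k$, or the whole remaining list if there is none. Every chunk costs less than $(K+1)2^k$, and every chunk but the last costs at least $K2^k$. Let $u_{k,j}$ be the largest execution time in $E_{k,j}$, and put $u_{k,0}=0$.

**The Ranking.** The *score* of source $i$ is the least value of $k+j$ for which $i\in E_{k,j}$. Every source lies in $E_k$ for large $k$, so every source has a score. Rank the sources by increasing score, breaking ties arbitrarily. Let $P_\ell$ be the prefix consisting of the sources with score at most $\ell$.

**Lemma 2.2** *(i) $d(P_\ell)\le(K+1)2^{\ell+1}$. (ii) If $j\ge3$ and $i\in E_{k,j}$, then $2u_{k,j-2}\le\varepsilon t_i$.*

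**Proof.** For (i), sum $(K+1)2^k$ over $j\ge1$ and $k\le\ell-j$.

For (ii), chunk $E_{k,j-1}$ costs at least $K2^k$, so by (1) it meets more than $K/4$ classes. Its largest and smallest execution times therefore differ by a factor of at least $(1+\varepsilon)^{K/4-1}$. This is at least $2/\varepsilon$, because $\ln(1+\varepsilon)\ge\varepsilon/2$. Its smallest time is at least $u_{k,j-2}$, and its largest is at most $t_i$. ■

### 2.3 Analysis of the Dovetailed Ranking

Fix a schedule $S$ that starts at least one source. The analysis has three steps. The first replaces the purchases of $S$ by standard sets. The second postpones each source until it satisfies (2). The third turns the result into requests for prefixes.

Let $B(t)$ be the total cost of the sources with $s_i\le t$. Once $B(t)>0$, call $k(t)=\lceil\log B(t)\rceil$ the *level* at time $t$. Let $\Lambda$ be the set of levels that occur, and let $\sigma_k$ be the first time at which the level is $k$.

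Lay the dollars of $S$ end to end in order of start time. For $k\in\Lambda$, the dollars in the interval $(2^{k-2},2^{k-1}]$ belong to sources that start by time $\sigma_k$. They are therefore paid with probability at least $Q_S(\sigma_k)$. These intervals are disjoint, so
$$\sum_{k\in\Lambda}2^k\,Q_S(\sigma_k)\le4D(S).\tag{3}$$

#### 2.3.1 Standard Sets Suffice

Let $B_b(t)$ be the part of $B(t)$ that comes from class $b$. Define the growing set
$$N(t)=\bigcup_{b:\ B_b(t)>0}U\big(b,\lceil\log B_b(t)\rceil\big).$$
Let $a_i$ be the time at which $i$ enters $N(t)$, or $\infty$ if it never does. Let $X(t)=\{i:a_i+t_i\le t\}$, which is a subset of $N(t)$.

**Lemma 2.3** *For all $t$, we have $d(N(t))\le8B(t)$ and $e^{-w(X(t))}\le Q_S(t)$.*

**Proof.** The first claim follows from (1). For the second, consider a class $b$ with execution time $u$, and suppose that $S$ completes some of its members by time $t$. These members cost $B_b(t-u)$ in total. The set $C(b,\lceil\log B_b(t-u)\rceil)$ weighs at least as much as they do. It lies in $N(t-u)$, and hence in $X(t)$. Now sum over the classes. ■

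#### 2.3.2 Sources of Poor Value Can Wait

The *release time* $r_i$ is the least $t\ge a_i$ with $i\in E_{k(t)}$, or $\infty$ if there is none. Source $i$ is *waiting* at time $t$ if $a_i\le t<r_i$.

A waiting source lies in $N(t)\subseteq\bigcup_bU(b,k(t))$, so it violates (2) at level $k(t)$. By Lemma 2.3, the total weight waiting at any time $t$ is at most
$$\frac{8B(t)}{\gamma2^{k(t)}}\le\frac{\varepsilon\delta}4.\tag{4}$$

This alone does not justify starting each source at its release time. Sources that wait during different periods may all be due to complete together. The next lemma deals with this by inserting pauses, so that time $t$ is moved to a later time $\phi(t)$.

**Lemma 2.4** *There is a nondecreasing function $\phi$ with $t\le\phi(t)\le(1+\varepsilon)t$ such that, for every $t$, the set*
$$L(t)=\{i\in X(t):\ r_i=\infty\ \text{ or }\ \phi(r_i)+t_i>\phi(t)\}$$
*has weight at most $\delta/2$.*

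**Proof.** We take $\phi(t)=t+\pi(t)$, where the accumulated pause $\pi$ is a nondecreasing, right-continuous step function with $\pi(0)=0$. It jumps only at the finite times of the form $a_i+t_i$, which we process in increasing order.

Let $c$ be such a time, and let $\pi^-$ be the value of $\pi$ just before $c$. For $y\ge\pi^-$, put
$$L(c,y)=\{i\in X(c):\ r_i<c\ \text{ and }\ \phi(r_i)+t_i>c+y\}.$$
This uses only values of $\phi$ that are already defined. Let $\pi(c)$ be the least $y\ge\pi^-$ for which $w(L(c,y))\le\delta/4$.

A member of $X(c)$ with $r_i\ge c$ has $a_i<c\le r_i$. All such members are therefore waiting at a common time just before $c$, and by (4) they weigh at most $\delta/4$. Hence $w(L(c))\le\delta/2$. From $c$ until the next processed time, $X(t)$ is constant and $\phi(t)$ increases, so $L(t)\subseteq L(c)$. Before the first processed time, $X(t)$ is empty.

It remains to show that $\pi(t)\le\varepsilon t$. To each source with $r_i<\infty$ assign the interval
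$$J_i=[\,\pi(r_i),\ \pi(r_i)+r_i-a_i\,).$$
Suppose that $\pi^-\le y<\pi(c)$ and $i\in L(c,y)$. Since $r_i<c$, we have $\pi(r_i)\le y$. Since $c\ge a_i+t_i$, we also have
$$y<r_i+\pi(r_i)+t_i-c\le\pi(r_i)+r_i-a_i.$$
Thus $y\in J_i$. Moreover $w(L(c,y))>\delta/4$, by the minimality of $\pi(c)$.

So every $y\in[0,\pi(t))$ is covered by intervals $J_i$, with $a_i<r_i<t$, whose sources weigh more than $\delta/4$ in total. Integrating over $y$ gives
$$\frac\delta4\,\pi(t)\ \le\sum_{i:\ a_i<r_i<t}w_i\,(r_i-a_i).$$
The right side is at most the integral over $[0,t]$ of the waiting weight. By (4), this is at most $\varepsilon\delta t/4$. ■

#### 2.3.3 A Schedule that Follows the Ranking

For each $k\in\Lambda$, let $x_k=(1+\varepsilon)\phi(\sigma_k)$. The schedule $S'$ makes the following request for $j=2$, and for every $j\ge3$ such that chunk $E_{k,j}$ exists:
$$\text{request }P_{k+j}\text{ at time }x_k+2u_{k,j-2}.$$
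The first two chunks of $E_k$ start by time $x_k$. By Lemma 2.2(ii), a source $i$ in a later chunk starts by time $x_k+\varepsilon t_i$. Hence, for $k\in\Lambda$,
$$\text{every }i\in E_k\text{ completes in }S'\text{ by time }x_k+(1+\varepsilon)t_i.\tag{5}$$

**Lemma 2.5** *In $S'$, all of $X(t)\setminus L(t)$ completes by time $(1+\varepsilon)\phi(t)$. Consequently $Q_{S'}((1+\varepsilon)^2t)\le(1+\delta)Q_S(t)$.*

**Proof.** Let $i\in X(t)\setminus L(t)$, and put $k=k(r_i)$. Then $i\in E_k$ and $\sigma_k\le r_i$. By (5), source $i$ completes by time
$$(1+\varepsilon)(\phi(\sigma_k)+t_i)\le(1+\varepsilon)(\phi(r_i)+t_i)\le(1+\varepsilon)\phi(t)\le(1+\varepsilon)^2t.$$
By Lemmas 2.3 and 2.4, all these sources fail with probability at most $e^{\delta/2}Q_S(t)\le(1+\delta)Q_S(t)$. ■

**Lemma 2.6** $D(S')\le128(K+1)\,D(S)$.

**Proof.** Consider the request with indices $k$ and $j$. Two disjoint sets have completed by the time it is made.

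The first is $X(\sigma_k)\setminus L(\sigma_k)$. By Lemma 2.5 and its proof, this set completes by time $x_k$ and fails with probability at most $2Q_S(\sigma_k)$.

The second is $Y=(E_{k,1}\cup\dots\cup E_{k,j-2})\setminus X(\sigma_k)$, which is empty if $j=2$. By (5), it completes by time $x_k+2u_{k,j-2}$. Lemma 2.3 gives $d(X(\sigma_k))\le8\cdot2^k$. Hence, for $j\ge3$,
$$d(Y)\ge((j-2)K-8)\,2^k\ge2(j-2)\,\gamma2^k.$$
By (2), it follows that $w(Y)\ge2(j-2)$.

At the time of the request, therefore, $Q_{S'}$ is at most $2\cdot4^{2-j}Q_S(\sigma_k)$. By Lemma 2.2(i), the requests of level $k$ contribute at most
$$\sum_{j\ge2}(K+1)2^{k+j+1}\cdot2\cdot4^{2-j}\,Q_S(\sigma_k)=32(K+1)\,2^kQ_S(\sigma_k).$$
Sum over $k\in\Lambda$ and apply (3). ■

Lemmas 2.5 and 2.6, together with the rounding in subsection 2.1, prove Theorem 2.1.

### 2.4 Efficient Construction and Consequences

The set $E_k$ is empty when $2^k<\min_id_i$. Once $2^k$ exceeds both $\sum_id_i$ and $\max_id_i/p_i$, all sources lie in $E_{k,1}$, and larger values of $k$ cannot lower a score. Only polynomially many values of $k$ remain, and each requires sorting and prefix sums. The ranking can thus be computed in time polynomial in the input length, counting arithmetic operations and logarithms at unit cost.

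**Corollary 2.7** *In the cost model with a single item, every instance has one ranking whose ratio is at most an absolute constant for all exchange rates.*

**Proof.** Use the ranking for $\varepsilon=\delta=1$. Let $S$ be a schedule whose last completion time $\tau$ is finite, and let $S'$ be its replacement. Obtain $S''$ from $S'$ by lowering every start time above $2\tau$ to $2\tau$. Then $S''$ follows the ranking, finishes by time $3\tau$, and satisfies $Q_{S''}\le Q_{S'}$.

The sources that were moved contribute at most $2Q_S(\tau)\sum_id_i\le2D(S)$ expected dollars. The expected duration of $S''$ is at most
$$\int_0^{3\tau}2Q_S(t/3)\,dt=6\int_0^\tau Q_S(t)\,dt,$$
which is six times that of $S$. So dollars and time are each preserved up to a constant. ■

The ranking need not depend on $\varepsilon$ if we accept two more logarithmic factors.

**Corollary 2.8** *Every instance has one ranking that is $(\varepsilon,1,O(\varepsilon^{-1}\log^3(2/\varepsilon)))$-universal for all $\varepsilon\in(0,1]$ simultaneously.*

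**Proof.** For $j\ge1$, take the ranking of Theorem 2.1 with $\varepsilon=2^{-j}$ and $\delta=1$. Let $c_j(i)$ be the cost of its prefix ending at $i$. Sort the sources by the key $\min_jj^2c_j(i)$. The sources with key at most $v$ cost at most $\sum_jv/j^2\le2v$.

Suppose a schedule follows ranking $j$ and has started $B(t)$ dollars' worth of sources by time $t$. Start instead, by time $t$, all sources with key at most $j^2B(t)$. No source starts later than before, so the answer arrives no later. The dollars committed by any given time grow by a factor of at most $2j^2$, and hence so does $D$. For a given $\varepsilon$, use the least $j\ge1$ with $2^{-j}\le\varepsilon$. ■

For very small $\varepsilon$, a simpler ranking is better.

**Proposition 2.9** *Ranking by nondecreasing dollar cost is $(0,0,n)$-universal.*

**Proof.** Start source $i$ at the least time $s_{i'}$, where $i'$ ranges over $i$ and the sources ranked after it. No source starts later than in $S$. Source $i$ now contributes at most $d_{i'}Q_S(s_{i'})\le D(S)$ expected dollars. ■

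## 3. Limits on Universal Rankings

### 3.1 The Dependence on the Slowdown is Optimal

**Theorem 3.1** *For all $n\ge1$, $\varepsilon\in[0,1]$ and $\delta\ge0$, there is an instance with at most $n$ sources on which every $(\varepsilon,\delta,\rho)$-universal ranking has*
$$\rho=\Omega(\min\{n,\ \varepsilon^{-1}\log(2/\varepsilon)\}).$$
*The implied constant is absolute, and for $\varepsilon=0$ the minimum is read as $n$.*

**Proof.** If $n<4$ or $\varepsilon\ge1/5$, it suffices to force $\rho\ge1$, which a single source with $p=1$ does. Otherwise, let $N\ge2$ be the largest integer with $(2N+1)\varepsilon<1$ and $2N\lfloor\log N\rfloor\le n$. Put $J=\lfloor\log N\rfloor$ and $W=NJ$. Then $W$ has the order claimed, and we show that $\rho\ge W/3$.

Every source has failure probability $q=1/(W+1+\delta)$. There are two kinds of sources, and at most $2W\le n$ in all.

- For $1\le j\le J+1$, *timer* $j$ has execution time $2^j$. The timers together cost $q^{J+1}$.
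- For $1\le j\le J$ and $1\le l\le N$, *worker* $(j,l)$ has cost 1 and execution time $2^j(N+l)$.

Every worker is slower than every timer. The execution time of worker $(j,l)$ differs from that of any other worker by at least $2^j$.

Given a ranking, let $v=(j,l)$ be its last worker. Let $S$ start all timers at time 0, start $v$ at time $2^j$, and start all workers faster than $v$ at time $2^{j+1}$. Then
$$D(S)\le q^{J+1}+q^j+Wq^{j+1}\le3q^j.$$
All these sources complete by time $\tau=t_v+2^j$. Since $\tau\le2^j(2N+1)$, we have $(1+\varepsilon)\tau<t_v+2^{j+1}$.

Let $S'$ follow the ranking and satisfy $Q_{S'}((1+\varepsilon)\tau)\le(1+\delta)Q_S(\tau)$. Because $1/q>1+\delta$, it must complete at least as many sources by time $(1+\varepsilon)\tau$ as $S$ completes by time $\tau$. So by then it completes either $v$ or a slower worker.

If it completes a slower worker, that worker starts before time $2^j$. It is paid for with probability at least $q^{j-1}\ge Wq^j$. If it completes $v$, then $v$ starts before time $2^{j+1}$, and so do all $W$ workers. Each is paid for with probability at least $q^j$. In both cases $D(S')\ge Wq^j$. ■

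### 3.2 Two Requirements that Cannot Be Added

Some loss in probability is necessary, whatever slowdown is allowed.

**Proposition 3.2** *For every $\varepsilon\ge0$, there is an instance with $n$ sources on which every $(\varepsilon,0,\rho)$-universal ranking has $\rho\ge n/2$.*

**Proof.** Give source $i$ cost 1, execution time $(2+\varepsilon)^i$ and weight $3^{i-n-1}$. Let $S$ start only the last-ranked source $v$, at time 0. No slower source can complete by time $(1+\varepsilon)t_v$, and the faster sources together weigh less than $w_v$. So $S'$ must start $v$, and with it all $n$ sources. The total weight is below $1/2$, so each is paid for with probability above $1/2$. ■

The position of a source must also depend on the other sources. An *index rule* ranks the sources by a fixed linear order on triples $(d,t,p)$. Ordering by $d/p$, with ties broken by the triple, is an example.

**Proposition 3.3** *There is an instance with $n+1$ sources on which every index rule has ratio at least $\sqrt n/2$ for some exchange rate.*

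**Proof.** All sources have $p=1$. One is fast, with $d=t=1$. The other $n$ are slow, with $d=1/\sqrt n$ and $t=\sqrt n$.

If the fast source is ranked first, take $\lambda=1/n$. A schedule that follows the ranking pays at least 1, while the optimum is at most $2/\sqrt n$.

Otherwise the fast source is ranked last. Take $\lambda=1$, so that the optimum is at most 2. A schedule that follows the ranking either pays for all the slow sources or receives no answer before time $\sqrt n$. ■

## 4. Many Items of Information

The user now seeks $m$ items. Source $i$ supplies each item independently with probability $p_i\le1/2$, so $w_i<1$. Execution ends when all items have been found or all sources have completed. Schedules may adapt to the replies they receive, and an adaptive schedule follows a ranking if it does so in every run.

**Theorem 4.1** *Let $M\ge4$. In this model, every instance has one ranking with ratio $O(\log\log M)$ for all exchange rates and all $m\le M$. On some instance, every ranking has ratio $\Omega(\log\log M)$ for some exchange rate and some $m\le M$.*

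### 4.1 The Upper Bound

**The Ranking.** Let group $G_a$ consist of the sources with $2^a\le d_i/w_i<2^{a+1}$, listed from fastest to slowest. For $a\le k$, put
$$h(a,k)=\min\{2^{k-a},\ \ln M+2(k-a)\}.$$
Let $P_k$ contain, for each $a\le k$, the shortest initial segment of $G_a$ that weighs at least $h(a,k)$, or all of $G_a$ if there is none. These sets increase with $k$. We rank the sources by the first $P_k$ that contains them. Writing $g=k-a$, we have
$$d(P_k)\le\sum_{g\ge0}2^{k-g+1}\big(\min\{2^g,\ \ln M+2g\}+1\big)=O(2^k\log\log M).$$
The ranking uses the execution times only through their order. We may therefore rescale time so that $\lambda=1$.

**A Bound on the Optimum.** A set of weight $h$ misses some item with probability
$$F(h)=1-(1-\min\{1,e^{-h}\})^m.$$
For $h\ge0$, we have $e^{-h}\le F(h)\le me^{-h}$. By concavity in $e^{-h}$, we also have $F(h-1)\le eF(h)$.

Let $H(x)$ be the largest weight of a set whose total cost and execution times are all at most $x$. Put $f_k=F(H(2^k))$. Let $k^*$ be the least integer with $2^{k^*}\ge\max\{\sum_id_i,\ \max_it_i\}$. The next lemma plays the role of Lemma 2.13 of [3].

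**Lemma 4.2** *The optimal adaptive schedule has expected overall cost $\mathrm{OPT}\ge\sum_{k<k^*}2^{k-1}f_k$.*

**Proof.** Give the items independent exponential thresholds of mean 1. Declare an item found when the total weight of completed sources reaches its threshold. By memorylessness, this reproduces the distribution of runs of any schedule.

For $k<k^*$, a run of overall cost at most $2^k$ cannot complete all sources. It must therefore find all items, so all thresholds are at most $H(2^k)$. Thus the overall cost exceeds $2^k$ with probability at least $f_k$. Integrate this tail bound over the intervals $(2^{k-1},2^k]$. ■

**The Schedule.** Request $P_k$ at time $2^k$ for each $k<k^*$, and request all sources at time $2^{k^*}$. Execution is over by time $2^{k^*+1}$. Let $g_k$ be the probability that some item is missing at time $2^{k+1}$. The request made at that time, and the wait until time $2^{k+2}$, are charged with probability at most $g_k$. So the expected overall cost is
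$$O(\log\log M)\sum_{k<k^*}2^kg_k.\tag{6}$$

**Lemma 4.3** *For $k<k^*$, we have $g_k\le e\sum_{a\le k}4^{a-k}f_a$.*

**Proof.** Let $Z_a$ consist of the members of $G_a\cap P_k$ with execution time at most $2^k$. These have completed by time $2^{k+1}$. Call $a\le k$ *saturated* if $w(Z_a)\ge\ln M+2(k-a)$.

Suppose $a\le k$ is not saturated. Then either $Z_a$ contains every member of $G_a$ with execution time at most $2^k$, or $w(Z_a)\ge h(a,k)=2^{k-a}$. In both cases, $Z_a$ weighs at least as much as any subset of $G_a$ whose total cost and execution times are at most $2^k$.

Now let $a$ be the least saturated index, or $a=k$ if there is none. In a set attaining $H(2^a)$, the members of groups with index at least $a$ weigh at most 1 in total. Hence
$$\sum_{a'<a}w(Z_{a'})\ge H(2^a)-1.$$
If no index is saturated, this gives $g_k\le F(H(2^k)-1)\le ef_k$. Otherwise we add the weight of $Z_a$ and obtain
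$$g_k\le m\,e^{1-H(2^a)-\ln M-2(k-a)}\le e\,4^{a-k}f_a.\qquad■$$

Lemmas 4.3 and 4.2 give
$$\sum_{k<k^*}2^kg_k\le2e\sum_{a<k^*}2^af_a\le4e\cdot\mathrm{OPT}.$$
Together with (6), this proves the upper bound.

### 4.2 The Lower Bound

Let $R=\lfloor(\log\log M)/6\rfloor$. We may assume $R\ge2$, since every ratio is at least 1. For $1\le j\le R$, *family* $j$ consists of $n_j=8^{R+j}$ sources, each with cost $1/n_j$, execution time $R^j$ and success probability $1/2$. User $j$ has exchange rate $R^{-j}$ and seeks $m_j=2^{n_j/2}\le M$ items.

User $j$ can query family $j$ at time 0, and query everything else if that fails. Failure has probability at most $m_j2^{-n_j}=2^{-n_j/2}$. The expected overall cost is therefore at most
$$2+2^{-n_j/2}(R+R^R)\le3.$$

Given a ranking, mark the $(n_j/4)$th member of each family $j$. Let $z$ be the last marked source, and let $j$ now denote its family. The prefix ending at $z$ costs at least $R/4$.

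Consider a run of user $j$ that follows the ranking and has overall cost below $R/4$. It does not query $z$, so it must end by finding all items. It receives no reply from a slower family, since waiting for one would cost at least $R$. Its replies therefore come from a fixed set of at most
$$n_j/4+\sum_{l<j}n_l\le n_j/2$$
sources. These supply all $m_j$ items with probability at most $(1-2^{-n_j/2})^{m_j}\le1/e$.

Every schedule that follows the ranking thus costs user $j$ at least $R/8$ in expectation. The ratio is at least $R/24$, which completes the proof of Theorem 4.1. ■

## References

[1] R. Daldal, I. Gamzu, D. Segev and T. Ünlüyurt. Approximation algorithms for sequential batch-testing of series systems. *Naval Research Logistics* 63, 2016.

[2] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella and L. Stougie. Universal sequencing on an unreliable machine. *SIAM Journal on Computing* 41, 2012.

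[3] O. Etzioni, S. Hanks, T. Jiang, R. M. Karp, O. Madani and O. Waarts. Efficient information gathering on the Internet. *Proc. 37th IEEE Symposium on Foundations of Computer Science*, 1996.

[4] B. Harris, V. Nagarajan and R. Tan. Sequential testing with subadditive costs. arXiv:2501.18010.

[5] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission* 9, 1973.

[6] G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39, 2010.

[7] J. D. C. Little. A proof for the queuing formula $L=\lambda W$. *Operations Research* 9, 1961.

[8] D. Segev and Y. Shaposhnik. A polynomial-time approximation scheme for sequential batch testing of series systems. *Operations Research* 70, 2022.

[9] H. Simon and J. Kadane. Optimal problem-solving search: all-or-none solutions. *Artificial Intelligence* 6, 1975.

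[10] R. Tan, A. Xu and V. Nagarajan. A general framework for sequential batch-testing. *Optimization Online*, 2024.
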